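# The Complexity of Feasibility in Matching Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the matching games of Garrido-Lucero and Laraki, the renegotiation process relies on *feasible* games: two-player games having a constrained Nash equilibrium for every attainable pair of reservation payoffs. They identify four feasible classes and give polynomial approximation schemes for three of them. In this article we show how far these results can be extended. Recognizing feasible bi-matrix games is $\Pi_2^p$-complete. Even for one couple whose game is promised to be feasible, an $\varepsilon$-constrained Nash equilibrium cannot be found in time polynomial in the input size and $1/\varepsilon$, unless P = NP. Under the Exponential Time Hypothesis (ETH), a small constant $\varepsilon$ already requires quasi-polynomial time. Finally, for payoffs in $[0,1]$, a gap version of the recognition problem is NP-complete at inverse polynomial precision. At small constant precision it is solvable in quasi-polynomial time, which is nearly optimal under ETH.

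## 1 Introduction

The theory of stable matching starts with Gale and Shapley [12], whose agents have fixed preferences over partners. Shapley and Shubik [22] made utilities depend on a price chosen within each couple. In the *matching games* of Garrido-Lucero and Laraki [14], each couple plays a strategic game instead. A pairwise stable allocation is *renegotiation proof* if no agent can profitably change her own strategy while preserving stability. Each couple must then play a *constrained Nash equilibrium* (CNE), in which a deviation counts only if the partner keeps her reservation payoff.

Such equilibria may fail to exist, even in mixed strategies [14]. A game is *feasible* if it has one for every pair of reservation payoffs that the couple can attain. Zero-sum, strictly competitive, potential, and infinitely repeated games are feasible [14]. The sequel [13] treats one-to-many and roommates markets, and gives algorithms polynomial in the input size and $1/\varepsilon$ for the zero-sum, strictly competitive, and repeated cases. Two questions follow. Can the list of feasible classes be turned into a usable characterization? Does feasibility alone suffice for efficient computation?

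The closest lower bounds concern ordinary Nash equilibria. Finding one is PPAD-complete [7], and approximating one takes quasi-polynomial time under an exponential time hypothesis for PPAD (Rubinstein [20]; see Golowich [16] for the dependence on $\varepsilon$). Bernasconi et al. [5] place generalized equilibria in PPAD under assumptions that ensure existence. Gilboa and Zemel [15] and Conitzer and Sandholm [9] proved that Nash equilibria with payoff guarantees are NP-hard to find. Braverman, Ko, and Weinstein [6] and Deligkas, Fearnley, and Savani [10] obtained quasi-polynomial bounds for the approximate problem under ETH. At the second level of the polynomial hierarchy, Conitzer [8] showed that the existence of an evolutionarily stable strategy is $\Sigma_2^p$-complete.

These results do not answer either question. Reservation payoffs remove deviations as well as outcomes, so they create new equilibria. For instance, every Pareto optimal profile is a CNE for its own payoffs. Moreover, a reduction that outputs a feasible game must supply equilibria for a whole two-dimensional region of reservation payoffs. We know of no earlier hardness result for feasibility.

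**Contributions.** We construct a $4\times3$ game whose failures of feasibility lie in a strip. We then attach strategies that repair the strip precisely where a given bilinear system is solvable. The binary digits of the doctor's reservation payoff act as universally quantified variables. This gives three results.

1. For every fixed rational $\varepsilon\ge0$, deciding whether a bi-matrix game with rational payoffs is $\varepsilon$-feasible is $\Pi_2^p$-complete (Theorem 3). Hence, unless NP = coNP, neither feasibility nor its failure has short, efficiently checkable certificates.
2. For payoffs in $[0,1]$, separating feasible games from games that fail by a margin $\varepsilon$ is NP-complete when $1/\varepsilon$ is given in unary. For constant $\varepsilon$ the problem is quasi-polynomial, with a nearly matching bound under ETH for a small constant (Theorem 7).
3. On feasible games, computing an $\varepsilon$-CNE admits no fully polynomial scheme unless P = NP, and no polynomial scheme under ETH (Theorem 9). The same holds for $\varepsilon$-renegotiation proof allocations with one doctor and one hospital, when blocking pairs are defined as in [14].

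The encodings of formulas adapt known constructions, credited where they are used. The new ingredients are the embedding of Theorem 2, the use of a reservation payoff as a quantifier, and the $\Pi_2^p$ upper bound.

**Outline.** Section 2 gives the definitions. Section 3 studies the $4\times3$ game and Section 4 proves the embedding theorem. Section 5 settles the complexity of feasibility. Section 6 deals with approximation and renegotiation proofness. Section 7 concludes.

## 2 Feasible bi-matrix games

### 2.1 Constrained Nash equilibria

A **bi-matrix game** $G=(A,B)$ is played in mixed strategies by a doctor, who chooses rows, and a hospital, which chooses columns. Their payoffs are $f(x,y)=xAy$ and $g(x,y)=xBy$. Matrices are rational, $L$ is the number of bits of the input, and $k\ge2$ bounds the number of pure strategies per player. The next definition is that of [13].

**Definition 1.** Let $\varepsilon\ge0$ and $(u,v)\in\mathbb R^2$. The pair $(u,v)$ is **attainable** if some profile has $f\ge u$ and $g\ge v$. A profile $(x,y)$ is an **$\varepsilon$-$(u,v)$-CNE** if $f(x,y)\ge u-\varepsilon$, $g(x,y)\ge v-\varepsilon$ and, for all mixed strategies $x',y'$,

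$$g(x',y)\ge v-\varepsilon\ \Longrightarrow\ f(x',y)\le f(x,y)+\varepsilon,$$
$$f(x,y')\ge u-\varepsilon\ \Longrightarrow\ g(x,y')\le g(x,y)+\varepsilon.$$

The game is **$\varepsilon$-feasible** if it has an $\varepsilon$-$(u,v)$-CNE whenever $(u-\varepsilon,v-\varepsilon)$ is attainable. It is **feasible** if it is $0$-feasible.

A $0$-$(u-\varepsilon,v-\varepsilon)$-CNE is an $\varepsilon$-$(u,v)$-CNE. Thus a feasible game is $\varepsilon$-feasible for all $\varepsilon\ge0$.

We also need a measure of failure that is continuous in the profile.

**Definition 2.** The **defect** $\rho_G(x,y;u,v)$ is the largest of the four numbers

$$u-f(x,y),\qquad \max_{x'}\min\{f(x',y)-f(x,y),\ g(x',y)-v\},$$
$$v-g(x,y),\qquad \max_{y'}\min\{g(x,y')-g(x,y),\ f(x,y')-u\}.$$

An **$\varepsilon$-hole** is an attainable pair $(u,v)$ at which every profile has defect greater than $\varepsilon$.

The defect is continuous, is $1$-Lipschitz in $(u,v)$ for the supremum norm, and is computed by two linear programs. An $\varepsilon$-$(u,v)$-CNE has defect at most $\varepsilon$. Consequently, a game with an $\varepsilon$-hole is neither $\varepsilon$-feasible nor feasible.

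### 2.2 Markets with one couple

A **one-couple market** has one doctor, one hospital, a game $G$, and individually rational payoffs (IRPs) $(u,v)$, which the agents receive when single. An allocation either leaves both single or matches them with a profile $(x,y)$.

An allocation is **$\varepsilon$-pairwise stable** if nobody is more than $\varepsilon$ below her IRP, and no two agents who are not matched together can both gain more than $\varepsilon$ by matching. Such an allocation is **$\varepsilon$-renegotiation proof** if every unilateral deviation gaining more than $\varepsilon$ destroys $\varepsilon$-pairwise stability. A matched allocation therefore has both properties exactly when its profile is an $\varepsilon$-$(u,v)$-CNE.

**Remark 1.** This is the blocking convention of [14], under which renegotiation proofness is characterized by constrained Nash equilibria. Section 3 of [13] also allows a matched couple to block. Our statement about allocations uses the former convention. Our statements about feasibility and CNE involve neither.

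## 3 A game with a hole

Let $G^\circ$ be the game in Table 1. It is a cyclic game of the kind introduced by Shapley [21], with one constant row added.

| | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|
| $r_0$ | $0,\ 6$ | $0,\ 6$ | $0,\ 6$ |
| $r_1$ | $6,\ 0$ | $0,\ 6$ | $-24,-24$ |
| $r_2$ | $-24,-24$ | $6,\ 0$ | $0,\ 6$ |
| $r_3$ | $0,\ 6$ | $-24,-24$ | $6,\ 0$ |

*Table 1: The base game $G^\circ$.*

The games of this section and the next have payoffs in $[-26,6]$, so a reservation payoff of $-27$ never binds. For $0\le\varepsilon<1$, the inequality $\rho_G(x,y;t,-27)\le\varepsilon$ is then equivalent to the following conditions.

- **(D1)** $f(x,y)\ge t-\varepsilon$.
- **(D2)** $f(x',y)\le f(x,y)+\varepsilon$ for all $x'$.
- **(D3)** For all $y'$, either $f(x,y')\le t+\varepsilon$ or $g(x,y')\le g(x,y)+\varepsilon$.

Conditions (D1) and (D3) imply a fourth one.

- **(D4)** No deviation of the hospital raises both payoffs by more than $2\varepsilon$.

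**Lemma 1.** *There is $\rho_0\in(0,1)$, with $1/\rho_0$ an integer, such that $\rho_{G^\circ}(x,y;t,-27)>\rho_0$ for all profiles $(x,y)$ and all $t\in[1/4,1/2]$.*

*Proof.* By continuity and compactness, it suffices to rule out (D1)–(D3) with $\varepsilon=0$. Suppose they hold. Then $x$ is a best response with payoff at least $t>0$, so it does not use $r_0$.

Read the indices $1,2,3$ cyclically. Row $r_i$ earns $6y_i-24y_{i+2}$. These three payoffs sum to $-18$, so one of the three rows is not used. By symmetry, assume $x=ar_1+(1-a)r_2$. Against $x$ the columns give the payoff pairs

$$c_1:\ (30a-24,\ 24a-24),\qquad c_2:\ (6-6a,\ 6a),\qquad c_3:\ (-24a,\ 6-30a).$$

Both entries for $c_2$ are non-negative. Both entries for $c_1$ are negative if $a\le1/2$, and both entries for $c_3$ are negative if $a\ge1/2$. By (D4), some column is not used. Hence $y=bc_i+(1-b)c_{i+1}$ for some $i$ and $b\in[0,1]$.

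Rows $r_i$ and $r_{i+1}$ earn $6b$ and $6-30b$, and one of these is at least $1$. Thus $f(x,y)\ge1>t$. Small deviations of the hospital keep $f$ above $t$, so (D3) makes $y$ a best response to $x$.

The hospital strictly prefers $c_2$ to $c_1$, so $y_1=0$. Then $r_1$ earns at most $0$, which forces $x=r_2$. The only best response to $r_2$ is $c_3$, and it gives $f=0<t$, a contradiction. ∎

## 4 Embedding bilinear systems

We now add strategies to $G^\circ$ so that the hole at $(t,-27)$ disappears when a prescribed system is solvable at $t$.

**Definition 3.** A **bilinear system** $W=(I,J,\sigma,C,P,Q)$ consists of finite sets $I,J$, a vector $\sigma\in\{0,1\}^J$, a matrix $C\in\{0,1\}^{I\times J}$, and finite sets of rational vectors $P\subset[-1,1]^J$ and $Q\subset[-1,1]^I$, both containing the zero vector. A **$\delta$-witness for $t$** is a pair of distributions $(\xi,\eta)\in\Delta(I)\times\Delta(J)$ such that

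$$\xi C\eta\le\delta,\qquad |\sigma\cdot\eta-t|\le\delta,\qquad p\cdot\eta\le\delta\ \ (p\in P),\qquad q\cdot\xi\le\delta\ \ (q\in Q).$$

The game $G(W)$ is given in Table 2, where $G^\circ(r,c)$ denotes a payoff pair of Table 1. Its rows are the base rows, one *check row* for each $p\in P$, and the elements of $I$. Its columns are the base columns, the *audit columns* $(q,s)\in Q\times\{0,1\}$, and the elements of $J$.

| | base column $c$ | audit column $(q,s)$ | $j\in J$ |
|---|---|---|---|
| base row $r$ | $G^\circ(r,c)$ | $G^\circ(r,c_1)$ | $(-25,-25)$ |
| check row $p$ | $G^\circ(r_1,c)-(1,1)$ | $(5,-1)$ | $(\sigma_j+p_j,\ -2)$ |
| $i\in I$ | $(-26,-26)$ | $(s,\ 3+q_i-s)$ | $(\sigma_j,\ 3-C_{ij}-\sigma_j)$ |

*Table 2: The game $G(W)$.*

Against the rows in $I$, the numbers $\sigma_j$ and $s$ act as a wage paid by the hospital. Three facts can be read from the table.

- **(F1)** All payoffs lie in $[-26,6]$, an interval of length $32$, and every cell has $f+g\le6$.
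- **(F2)** Against a row outside $I$, each audit column gives the same payoffs as $c_1$. For both players, these exceed the payoffs of any column in $J$ by at least $1$.
- **(F3)** Against a column outside $J$, the doctor gets $1$ more from $r_1$ than from any check row, and at least $1$ more from any check row than from any row in $I$.

**Theorem 2 (Embedding).** *There is an integer $K$ such that, for every bilinear system $W$:*

1. *If every $t\in[0,1]$ has a $0$-witness, then $G(W)$ is feasible.*
2. *If $0<\varepsilon\le1/K$ and $t\in[1/4,1/2]$ has no $K\varepsilon$-witness, then $(t,-27)$ is an $\varepsilon$-hole of $G(W)$.*

*Proof of part 1.* Let $(u,v)$ be attainable. By (F1), the numbers $u$, $v$, and $u+v$ are at most $6$. We exhibit a $0$-$(u,v)$-CNE in four cases, which cover all such pairs.

**Case $u\le0$.** The doctor plays $r_0$ and the hospital mixes $c_1,c_2,c_3$ uniformly. The payoffs are $(0,6)$. All other rows earn a negative amount, and the hospital gets its maximum.

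**Case $u\ge1$.** Take $x=r_1$ and $y=\frac u6c_1+(1-\frac u6)c_2$, with payoffs $(u,6-u)$. Row $r_2$ earns $6-5u\le u$, and rows $r_0,r_3$ earn at most $0$. The remaining rows are worse than $r_1$ by (F3). By (F1), a deviation of the hospital keeping $f\ge u$ gives $g\le6-u$.

**Case $v\ge1$.** Take $x=\frac v6r_3+(1-\frac v6)r_1$ and $y=c_1$, with payoffs $(6-v,v)$. Column $c_2$ earns $6-5v\le v$, audit columns earn $v$, and the other columns earn at most $0$. By (F1), a deviation of the doctor keeping $g\ge v$ gives $f\le6-v$.

**Case $0<u<1$ and $v<1$.** The agents play a $0$-witness $(\xi,\eta)$ for $u$, with payoffs $(u,3-u)$. Rows in $I$ earn $u$, check rows earn $u+p\cdot\eta\le u$, and base rows earn $-25$. Against $\xi$, every column has $f+g\le3$, since $C\ge0$ and $q\cdot\xi\le0$. A deviation of the hospital keeping $f\ge u$ therefore gives $g\le3-u$. ∎

*Proof of part 2.* Put $\theta=\rho_0/100$ and $K=4400/\theta$. The pair $(t,-27)$ is attainable through $(r_1,c_1)$. Suppose $(x,y)$ satisfies (D1)–(D3). We extract a $K\varepsilon$-witness for $t$. Write $x(I)$, $x(P)$, and $y(J)$ for the masses of the corresponding sets of strategies.

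**Step 1: $x(I)\ge\theta$.** Suppose $x(I)<\theta$. By (F1) and (F2), moving the mass on $J$ to $c_1$ raises both payoffs by at least $(1-33\theta)y(J)\ge y(J)/2$. So (D4) gives $y(J)\le4\varepsilon$. By (F1) and (F3), moving the mass on $P$ to $r_1$ then raises $f$ by at least $(1-132\varepsilon)x(P)\ge x(P)/2$. So (D2) gives $x(P)\le2\varepsilon$.

Obtain a profile $(\bar x,\bar y)$ of $G^\circ$ by moving all non-base mass to $r_1$ and $c_1$. Replacing $x$ by $\bar x$ changes the payoffs against any column by at most $32(\theta+2\varepsilon)$. By (F2), replacing $y$ by $\bar y$ changes the payoffs against any base row by at most $32\cdot4\varepsilon$. Hence $(\bar x,\bar y)$ satisfies (D1)–(D3) in $G^\circ$ with error

$$\varepsilon+64(\theta+6\varepsilon)\le65\theta<\rho_0.$$

This contradicts Lemma 1.

**Step 2: the check rows constrain $y$.** Put $\delta=\varepsilon/\theta$, so that $100\varepsilon\le\delta\le1/4400$. All rows in $I$ give the doctor the same payoff $\ell$ against $y$. She can move their mass to any row. By (D2) and Step 1, no row earns more than $\ell+\delta$. By (F3), check row $p$ earns at least

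$$\ell+(1-y(J))+\sum_{j\in J}p_jy_j.$$

Taking $p=0$ gives $y(J)\ge1-\delta$. Let $\xi$ and $\eta$ be $x$ and $y$ conditioned on $I$ and $J$. The same bound gives $p\cdot\eta\le\delta/y(J)\le2\delta$ for all $p\in P$.

**Step 3: $x(I)\ge1-33\delta$.** For $q\in Q$ and $s\in[0,1]$, let $y^{q,s}$ play $(q,1)$ with probability $s$ and $(q,0)$ otherwise. Put $w=\sigma\cdot\eta$.

Replacing $\eta$ by $y^{0,w}$ lowers neither payoff against a row in $I$. By (F2), it raises both payoffs by at least $1$ against every other row. Replacing $y$ by $\eta$ changes payoffs by at most $32\delta$. Thus the deviation from $y$ to $y^{0,w}$ raises both payoffs by at least $1-x(I)-32\delta$. By (D4), $1-x(I)\le32\delta+2\varepsilon\le33\delta$.

**Step 4: the audit columns give the other inequalities.** By Steps 2 and 3:

- the payoffs at $(x,y)$ are within $1088\delta$ of $(w,\ 3-\xi C\eta-w)$;
- the payoffs at $(x,y^{q,s})$ are within $1056\delta$ of $(s,\ 3+q\cdot\xi-s)$.

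Put $\gamma=1100\delta\le1/4$, and note that $1088\delta+\varepsilon<\gamma$. Condition (D1) gives

$$w-t\ge-\gamma.\tag{1}$$

For $s=t+\gamma\in[0,1]$ we have $f(x,y^{q,s})>t+\varepsilon$. By (D3), this deviation raises $g$ by at most $\varepsilon$, so

$$q\cdot\xi+\xi C\eta+(w-t)\le3\gamma\qquad\text{for all }q\in Q.\tag{2}$$

Recall that $0\in Q$ and $\xi C\eta\ge0$. By (1) and (2), each of $|w-t|$, $\xi C\eta$, and $q\cdot\xi$ is at most $4\gamma=K\varepsilon$. Together with Step 2, this makes $(\xi,\eta)$ a $K\varepsilon$-witness for $t$. ∎

## 5 Complexity study for feasibility

**Theorem 3 (Recognition).** *For every fixed rational $\varepsilon\ge0$, deciding whether a bi-matrix game with rational payoffs, written in binary, is $\varepsilon$-feasible is $\Pi_2^p$-complete.*

We prove the two bounds separately.

### 5.1 Hardness

Let $\varphi$ be a CNF formula over the variables $z_1,\dots,z_N$, and let $2\le n\le N$. For $a\in\{0,1\}^n$ put

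$$\operatorname{val}(a)=\sum_{i\le n}2^{-i}a_i,\qquad E_a=[\operatorname{val}(a),\ \operatorname{val}(a)+2^{-n}].$$

The intervals $E_a$ cover $[0,1]$. We define a system $W_{\varphi,n}$, representing assignments by uniform distributions on literals as in [9].

The set $I$ consists of the $2N$ literals, $J=I\times\{0,1\}$, and $\sigma_{(l,s)}=s$. The entry $C_{l,(l',s)}$ is $1$ exactly when $l'=\neg l$. Write $\eta(l)=\eta(l,0)+\eta(l,1)$. Besides the zero vector, $P$ and $Q$ encode the following inequalities, for every variable $z$ and clause $c$:

$$\xi(z)+\xi(\neg z)\ge\frac1N,\qquad \eta(z)+\eta(\neg z)\ge\frac1N,\qquad \sum_{l\in c}\eta(l)\ge\frac1N,$$

$$0\le\frac{\sigma\cdot\eta}N-\sum_{i\le n}2^{-i}\eta(z_i)\le\frac{2^{-n}}N.\tag{3}$$

Since $\xi$ and $\eta$ have total mass $1$, constants can be absorbed into the coefficients. Each inequality then reads $q\cdot\xi\le0$ or $p\cdot\eta\le0$, with coefficients in $[-1,1]$.

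**Lemma 4.** *The system $W_{\varphi,n}$ has the following properties.*

1. *If $a$ extends to a satisfying assignment, then every $t\in E_a$ has a $0$-witness.*
2. *If $t$ has a $\delta$-witness with $\delta\le1/(8N^2)$, then $t$ is within $7N^2\delta$ of $E_a$ for some $a$ that extends to a satisfying assignment.*

*Proof.* For part 1, let $\xi$ be uniform on the $N$ true literals. Let $\eta$ draw a literal from $\xi$ and, independently, a bit with mean $t$. All the conditions hold.

For part 2, declare true the literal of each variable that has larger $\xi$-mass, breaking ties arbitrarily. Its mass is at least $(1/N-\delta)/2\ge1/(4N)$. As $\xi C\eta\le\delta$, the false literals have total $\eta$-mass at most $4N\delta$. Every clause has $\eta$-mass at least $1/N-\delta>4N\delta$, so the assignment satisfies $\varphi$.

Let $a$ be its first $n$ bits. Each variable has $\eta$-mass at least $1/N-\delta$, and hence at most $1/N+N\delta$. Thus $|\eta(z_i)-a_i/N|\le5N\delta$ for $i\le n$. By (3), which holds up to $\delta$, the distance from $t$ to $E_a$ is at most $(5N^2+N+1)\delta\le7N^2\delta$. ∎

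*Proof of hardness in Theorem 3.* Deciding sentences

$$\forall z_3\cdots z_n\ \exists z_{n+1}\cdots z_N\ \varphi,$$

with $\varphi$ in CNF, is $\Pi_2^p$-complete [23]. Here $z_1,z_2$ are dummy variables that do not occur in $\varphi$. The game $G=G(W_{\varphi,n})$ is built in polynomial time.

If the sentence is true, every $t\in[0,1]$ has a $0$-witness. By Theorem 2, $G$ is feasible.

If it is false, some $a$ with $(a_1,a_2)=(0,1)$ has no satisfying extension. The midpoint $t$ of $E_a$ lies in $[1/4,1/2]$, at distance at least $2^{-n-1}$ from every other interval. By Lemma 4, $t$ has no $\delta$-witness for $\delta=2^{-n-1}/(8N^2)$. By Theorem 2, $G$ has a $(\delta/K)$-hole and is not feasible.

This settles $\varepsilon=0$. For $\varepsilon>0$, multiply all payoffs by $\varepsilon K/\delta$. The resulting game is feasible in the first case and has an $\varepsilon$-hole in the second. ∎

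### 5.2 Membership

Feasibility quantifies over real numbers and involves quadratic inequalities in many variables, so membership in $\Pi_2^p$ needs an argument. The key is to describe a CNE by discrete data and a constant number of real parameters.

We use the following standard result [4]. For formulas over the real numbers with a fixed total number of variables, decision and quantifier elimination take time polynomial in the length of the formula, the degrees, and the bit size of the coefficients. We call a polynomial or formula *short* if these quantities are bounded by a fixed polynomial in $L$.

**Lemma 5.** *Let $X,Y$ be polytopes of mixed strategies and $(x,y)\in X\times Y$. Some profile in $X\times Y$ has the same two payoffs, and each of its strategies is a convex combination of at most three vertices.*

*Proof.* The map $x'\mapsto(x'Ay,x'By)$ is linear with values in the plane. By Carathéodory's theorem, its value at $x$ is attained at a convex combination $\hat x$ of at most three vertices of $X$. Repeat the argument for $y'\mapsto(\hat xAy',\hat xBy')$. ∎

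Let $S$ be the set of pairs $(u,v)$ that admit an $\varepsilon$-$(u,v)$-CNE.

**Lemma 6.** *We have $S=\bigcup_\tau S_\tau$, where $\tau$ ranges over strings of polynomial length. Each $S_\tau$ is defined by a short existential formula with ten quantified variables, computable from $G$ and $\tau$ in polynomial time.*

*Proof.* Put $u'=u-\varepsilon$ and $v'=v-\varepsilon$. Consider a profile $(x,y)$ with payoffs $f\ge u'$ and $g\ge v'$. Each agent's constrained best response problem is a linear program with a non-empty bounded domain. By duality, $(x,y)$ is an $\varepsilon$-$(u,v)$-CNE if and only if there are $\lambda,\mu\ge0$ with

$$(A+\lambda B)y\le(f+\varepsilon+\lambda v')\mathbf 1,\qquad x(B+\mu A)\le(g+\varepsilon+\mu u')\mathbf 1.\tag{4}$$

Define the polytopes of mixed strategies

$$Y(\lambda,\alpha)=\{y:(A+\lambda B)y\le\alpha\mathbf 1\},\qquad X(\mu,\beta)=\{x:x(B+\mu A)\le\beta\mathbf 1\}.$$

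Given a CNE, let $\alpha,\beta$ be the scalars on the right-hand sides of (4), and apply Lemma 5 to these polytopes. The new profile has the same payoffs, so it satisfies (4) and is a CNE.

A vertex of either polytope is specified by a *basis*: a choice of tight inequalities which, with the equation for total mass, forms a non-singular square system. For a fixed basis, Cramer's rule gives the solution as ratios of short polynomials in $(\lambda,\alpha)$ or $(\mu,\beta)$. These polynomials are computable in polynomial time by interpolation.

Let $\tau$ list three bases for each player. Define $S_\tau$ by asserting that there exist $\lambda,\mu\ge0$, reals $\alpha,\beta$, and two triples of convex weights such that:

- the six determinants are non-zero;
- the two weighted sums $x,y$ of basic solutions are mixed strategies;
- their payoffs satisfy $f\ge u'$, $g\ge v'$, and (4).

Clearing denominators by even powers of the determinants gives a short formula. The duality criterion shows $S_\tau\subseteq S$, and the application of Lemma 5 shows that these sets cover $S$. ∎

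*Proof of membership in Theorem 3.* Let $F$ be the set of pairs $(u,v)$ with $(u-\varepsilon,v-\varepsilon)$ attainable. We must decide whether $F\subseteq S$. By Lemma 5 for the two simplices, $F$ is defined by a disjunction over three rows and three columns, with six quantified weights.

Eliminate the quantifiers from the formulas for $F$ and all the $S_\tau$. Let $\mathcal H$ contain the resulting polynomials, together with the polynomials $u$ and $v$. This family may be exponentially large, but each member is short. It is used only in the analysis.

We claim that if $F\setminus S$ is non-empty, then one of its points is the unique solution of a short existential formula with four quantified variables.

Take the cylindrical algebraic decomposition of the plane adapted to $\mathcal H$ [4]. Every member of $\mathcal H$ has constant sign on each cell, so $F\setminus S$ is a union of cells. The $u$-axis is cut at the real roots of the projection polynomials. Each of these is a coefficient or a principal subresultant coefficient formed from at most two members of $\mathcal H$, their truncations, and their derivatives. Hence each is short. Above a given $u$, the vertical line is cut at the real roots of the non-zero polynomials $H(u,\cdot)$, $H\in\mathcal H$.

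Every cell therefore contains a point of the form

$$u=\frac{a+a'}2+e,\qquad v=\frac{b+b'}2+e',\qquad e,e'\in\{-1,0,1\},$$

where $a,a'$ are roots of non-zero projection polynomials, and $b,b'$ are roots of non-zero polynomials $H(u,\cdot)$. By Thom's lemma [4], a real root of a non-zero polynomial is determined by the signs of the derivatives at that root. Listing the four polynomials and these signs proves the claim.

It follows that $F\subseteq S$ if and only if, for every short existential formula $\psi(u,v)$ with four quantified variables, there is $\tau$ such that

$$\big[\exists(u,v)\in F:\psi(u,v)\big]\ \Longrightarrow\ \big[\exists(u,v)\in S_\tau:\psi(u,v)\big].$$

Both $\psi$ and $\tau$ have polynomial length. The implication has a fixed number of variables and is decided in polynomial time. Thus the problem is in $\Pi_2^p$. ∎

**Remark 2.** In [13], the difficulty of general bi-matrix games is attributed to the program $\max\{xAy:xBy\ge c\}$, which is described as NP-hard. In fact, Lemma 5 reduces it to $O(k^6)$ problems in six variables, so it is polynomial. This observation, with supports of size two, appears in Rong and Halpern [19]. The hardness proved here comes from the equilibrium conditions.

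## 6 Complexity study for approximate solutions

Theorem 3 uses holes that are exponentially small relative to the payoff range. In this section payoffs lie in $[0,1]$ and the precision is coarser. We use ETH in the form that satisfiability of 3-CNF formulas of size $n$ (variables plus clauses) cannot be decided in time $2^{o(n)}$ [17].

### 6.1 Recognizing feasibility up to a gap

An instance of **Gap-Feasibility** is a game with payoffs in $[0,1]$ and an integer $1/\varepsilon\ge3$ in unary. Feasible games must be accepted, and games with an $\varepsilon$-hole must be rejected.

**Theorem 7 (Gap complexity).**

1. *Gap-Feasibility is NP-complete, as a promise problem.*
2. *It can be solved in time $k^{O(\log k/\varepsilon^2)}\operatorname{poly}(L)$.*
3. *There are constants $\varepsilon^*,c>0$ such that, under ETH, it cannot be solved at $\varepsilon=\varepsilon^*$ in time $k^{O(\log k/(\log\log k)^c)}\operatorname{poly}(L)$.*

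The lower bounds rest on the next lemma. Put $u_0=(27+3/8)/33$.

**Lemma 8.** *From a 3-CNF formula $\varphi$ of size $n$ one can build a game with payoffs in $[0,1]$ that is feasible if $\varphi$ is satisfiable, and has the $\varepsilon$-hole $(u_0,0)$ otherwise. This can be done in either of two ways:*

1. *in polynomial time, with $1/\varepsilon$ polynomial in $n$;*
2. *in time $2^{\sqrt n\operatorname{polylog}n}$, with $\varepsilon$ equal to an absolute constant $\varepsilon^*$.*

*Proof.* It suffices to build a system $W$ and a number $\delta$, with $1/\delta$ an integer, having two properties. If $\varphi$ is satisfiable, every $t\in[0,1]$ has a $0$-witness. Otherwise, no $t$ has a $\delta$-witness. We then apply Theorem 2 with $t=3/8$ and rescale payoffs by $z\mapsto(z+27)/33$, which gives $\varepsilon=\delta/(33K)$.

For part 1, take $W_{\varphi,2}$ with two dummy variables $z_1,z_2$, and $\delta=1/(8N^2)$. Lemma 4 gives both properties.

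For part 2 we use the birthday repetition of Aaronson, Impagliazzo, and Moshkovitz [1], in the partitioned form of [3, 10]. We start from Dinur's PCP theorem [11], in the bounded occurrence form stated in [10, Theorem 1]. There are constants $d,\gamma_0>0$ and a polynomial time map from $\varphi$ to a 3-CNF formula $\varphi'$ with $M\le n\operatorname{polylog}n$ clauses, in which each variable occurs in at most $d$ clauses. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise every assignment violates at least $\gamma_0M$ clauses.

Put $m=\lceil\sqrt{3M}\rceil$ and split the variables of $\varphi'$ into $m$ blocks of size at most $m$. Say that two clauses conflict if they meet a common block. A clause conflicts with fewer than $3dm$ others. Greedy coloring therefore splits the clauses into $m'=3dm$ classes, possibly empty, with no conflict inside a class. Each class has at most $m$ clauses, on disjoint sets of variables.

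The system is defined as follows.

- An element of $I$ is a block with an assignment of its variables.
- An element of $J$ is a class, an assignment of its variables that satisfies its clauses, and a bit. The vector $\sigma$ records the bit.
- $C_{ij}=1$ exactly when the two partial assignments disagree on some variable.
- For every set $U$ of blocks, $Q$ encodes $\xi(U)-|U|/m\le0$, where $\xi(U)$ is the probability that the block lies in $U$.
- For every set $U$ of classes, $P$ likewise encodes $\eta(U)-|U|/m'\le0$.

It has size $2^{O(m)}$. If $\varphi'$ is satisfiable, restrict one satisfying assignment to a uniform block and to a uniform class, and draw the bit with mean $t$. This is a $0$-witness for $t$.

Conversely, let $(\xi,\eta)$ be a $\delta$-witness. Its marginals on blocks and on classes are within total variation distance $\delta$ of uniform. Make them uniform, keeping the conditional distributions and choosing these arbitrarily where undefined. Afterwards $\xi C\eta\le3\delta$.

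Draw independently one assignment for each block and each class from the conditional distributions. The expected number of disagreeing block–class pairs is at most $3\delta mm'\le108d\delta M$. The block assignments form a full assignment. Each clause it violates yields a disagreeing pair, made of the clause's class and a block that the clause meets. Distinct clauses yield distinct pairs, as there is no conflict inside a class.

Some assignment thus violates at most $108d\delta M$ clauses. For a constant $\delta<\gamma_0/(108d)$, this implies that $\varphi$ is satisfiable. ∎

*Proof of Theorem 7.* Part 1 of Lemma 8 gives NP-hardness. In part 2 of that lemma, $\log k$ and $\log L$ are $O(\sqrt n\log^bn)$ for some constant $b$. For $c>2b$, the running time in statement 3 would be $2^{o(n)}$, against ETH.

For the upper bounds, we first discretize the reservation payoffs. Consider the profiles whose strategies have supports of size at most three and probabilities that are multiples of $\varepsilon/16$. Let $\Pi$ be the set of their payoff pairs. By Lemma 5 and rounding, the payoff pair of any profile is within $\varepsilon/4$ of a member of $\Pi$. Let $Z$ be the set of points of $(\frac\varepsilon4\mathbb Z)^2\cap[-1,1]^2$ lying coordinatewise below a member of $\Pi$.

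The set $Z$ has $O(1/\varepsilon^2)$ points, all attainable, and is computable in polynomial time. Every attainable pair with $u,v\ge-1/2$ is within $\varepsilon/2$ of $Z$. Other pairs can be ignored: since $\varepsilon<1/2$, raising a coordinate from below $-1/2$ to $-1/2$ does not affect whether a pair is an $\varepsilon$-hole.

Next we discretize strategies by the sampling method of [2, 18]. Put $\gamma=\varepsilon/6$ and $r=\lceil\ln(8k)/\gamma^2\rceil$. Call a strategy *$r$-uniform* if its probabilities are multiples of $1/r$. By Hoeffding's inequality and a union bound, every strategy can be replaced by an $r$-uniform one while changing both players' payoffs by at most $\gamma$ against each opposing strategy. Doing so for both players raises the defect by at most $3\gamma=\varepsilon/2$.

Consider the condition

$$\text{every point of }Z\text{ has an }r\text{-uniform profile with defect at most }\varepsilon/2.\tag{5}$$

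Feasible games satisfy (5), by sampling from exact CNE. If (5) holds, the Lipschitz property of the defect shows that there is no $\varepsilon$-hole. Listing one profile for each point of $Z$ certifies (5) in polynomial time, which completes statement 1. Enumerating the at most $k^{2r}$ candidate profiles gives statement 2. ∎

### 6.2 Renegotiation proofness

Recognition could be hard while computation is easy on games known to be feasible. The next result excludes this, already in the smallest market.

**Theorem 9 (CNE complexity).** *Suppose an algorithm receives $\varepsilon>0$, a game with payoffs in $[0,1]$ that is promised to be feasible, and an attainable rational pair $(u,v)$, and returns an $\varepsilon$-$(u,v)$-CNE.*

1. *If it runs in time polynomial in $L$ and $1/\varepsilon$, then P = NP.*
2. *If it runs in time $k^{O(\log k/(\log\log k)^c)}\operatorname{poly}(L)$ at $\varepsilon=\varepsilon^*$, with the constants of Theorem 7, then ETH fails.*

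*The same holds for computing an $\varepsilon$-pairwise stable and $\varepsilon$-renegotiation proof allocation, as defined in Section 2.2, of a one-couple market with a feasible game.*

*Proof.* Given $\varphi$, build the corresponding game of Lemma 8. Run the algorithm on the pair $(u_0,0)$, stopping it at its time bound. Accept if it returns a profile with defect at most $\varepsilon$.

If $\varphi$ is satisfiable, the promise holds and we accept. Otherwise $(u_0,0)$ is an $\varepsilon$-hole, so no output is accepted. This decides satisfiability in polynomial time in case 1, and in time $2^{o(n)}$ in case 2.

For the last claim, use the IRPs $(u_0,0)$. The profile $(r_1,\frac12c_1+\frac12c_2)$ gives both agents $30/33>u_0+\varepsilon$, so leaving them single is not $\varepsilon$-pairwise stable. Any solution is thus a matched allocation whose profile is an $\varepsilon$-$(u_0,0)$-CNE. ∎

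**Remark 3.** The satisfiable instances above have rational solutions of polynomial size, given by exact witnesses. The lower bounds are therefore not caused by irrational probabilities.

Table 3 collects the results.

| Problem | Precision | Lower bound | Upper bound |
|---|---|---|---|
| Feasibility | exact | $\Pi_2^p$-hard | $\Pi_2^p$ |
| Gap-Feasibility | inverse polynomial | NP-hard | NP |
| Gap-Feasibility | $\varepsilon^*$ | $k^{(\log k)^{1-o(1)}}$ under ETH | $k^{O(\log k)}$ |
| $\varepsilon$-CNE of a feasible game | inverse polynomial | not polynomial unless P = NP | – |
| $\varepsilon$-CNE of a feasible game | $\varepsilon^*$ | $k^{(\log k)^{1-o(1)}}$ under ETH | – |

*Table 3: Complexity for bi-matrix games with $k$ strategies per player and payoffs in $[0,1]$. Factors polynomial in $L$ are omitted.*

## 7 Conclusions

We have shown that feasibility of bi-matrix games is $\Pi_2^p$-complete. Unless NP = coNP, any list of sufficient conditions with efficiently checkable certificates misses infinitely many feasible games. We have also shown that the approximation schemes of [13] depend on the structure of their particular classes. Unless P = NP, they cannot be extended to all feasible games, because a single step of the renegotiation process is already intractable.

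Two questions remain open. Our constant $\varepsilon^*$ comes from a compactness argument, and its best value is unknown. Also, the matrix $A+B$ has large rank in our games. It would be interesting to determine the complexity of feasibility when this rank is bounded, which is a natural next step beyond zero-sum games.
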